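# Convex Reconstruction of Matrix Signals from Joint and Column-wise Linear Measurements: A Direct Sum Theorem and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract** *A matrix signal whose n columns lie in the unit balls of given norms can be reconstructed from linear measurements by minimizing the largest column norm. We ask when measurements that mix the columns are more efficient than measurements of one column at a time. The setting is real, noise-free and worst-case, and the error in each column is measured by an arbitrary seminorm. The first part proves a direct sum theorem. If the duals of the column norms have type 2 constant at most T, then any m joint measurements can be replaced by O(Tm) column-wise ones without increasing the optimal-recovery radius of the worst column. With T² in place of T, the lower bound holds on most columns simultaneously. Up to a constant factor in the dimension, this extends the Malykhin–Ryutin theorem on products of octahedra to powers of arbitrary bounded symmetric sets. The second part proves converses, in which the norms and error seminorms may vary between columns. The orders T and T² are optimal. For the maximum column ℓ₁-norm on columns of length d, the largest saving from joint measurement is unbounded, and lies between the orders log log d and √log d. Finally, column-wise measurement is optimal up to constants for all regularizers built from a Banach space by finite ℓ₂-sums and restrictions if and only if the dual space has type 2.*

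## 1 Introduction

Compressive sensing recovers a signal from few linear measurements by using prior knowledge, which is often expressed as a bound on a norm [2]. Many signals, such as radar returns or samples of multivariable functions, are matrices whose prior knowledge concerns each column separately. For such signals Tian [1] proposed the regularizer $|||X|||_1=\max_j|x_j|_1$, with measurements that mix all the entries and with errors measured in general matrix norms.

This raises a basic question. The unit ball of such a regularizer is a Cartesian product, so no column carries information about another. One can always measure and reconstruct the columns one by one. Can anything be gained by treating the signal as a matrix? This is a direct sum question in the sense of complexity theory [4]. It differs from distributed compressive sensing [3], where the gain comes from structure shared by the signals.

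The earlier results that we know concern particular sets and particular error norms. Theorem 5.3 of [1] states a lower bound for column-sparse matrices that is $n$ times the bound for one column. Dirksen and Ullrich [5] found the Gelfand widths of $\ell_2(\ell_q)$-balls, $q\le1$, in the Frobenius norm, and these match the one-column widths. Malykhin and Ryutin [6] answered a question of Galeev by proving that a product of octahedra is badly approximated in the $\ell_1(\ell_2)$-norm by subspaces of half the dimension. Further results on mixed-norm balls are in [7, 8].

**Contributions and Paper Organization** We treat arbitrary column norms and arbitrary error seminorms. The answer is governed by one parameter, the type 2 constant $T$ of the duals of the column norms.

The first part (sec. 3 and sec. 4) limits what joint measurement can achieve. For the error of the worst column, it saves at most a factor $CT$ in the number of measurements (Theorem 3.1). A saving beyond $CT^2$ forces large errors on many columns of a single signal (Theorems 4.1 and 4.2). By duality, we obtain two-sided bounds for the Kolmogorov widths of the powers of any bounded symmetric set (Theorem 4.3). All these bounds depend on the dimensions of the column spaces only through $T$.

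The second part (sec. 5 and sec. 6) proves the converses. Here the error seminorms, and in sec. 5.1 also the column norms, vary between columns. The orders $T$ and $T^2$ in Theorems 3.1 and 4.1 are optimal (Theorem 5.1). The regularizer of [1] is a borderline case. Its saving is at most $C\sqrt{\log 2d}$, yet order $\log\log d$ columns can be measured jointly for less than twice the price of one (Theorem 5.2). The two constructions together give a necessary and sufficient condition for column-wise measurement to be optimal (Theorem 6.1). For column norms of the form $|Dx|_p$, the condition is $1<p\le2$.

No result of [1] is used in the proofs.

## 2 Problems, Related Concepts and Basic Facts

**Conventions and Notations**: All spaces are real. We write $|\cdot|_p$ for the $\ell_p$-norm, $|\cdot|_F$ for the Frobenius norm, $\|\cdot\|^*$ for the dual of a norm and $S^+$ for the pseudo-inverse of $S$. The letter $g$ denotes a standard Gaussian vector, with coordinates $g_l$ and distribution $\gamma$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they are numbered.

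### 2.1 Basic Problems

A signal is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. Column $j$ has a norm $\|\cdot\|_{(j)}$ and an *error seminorm* $\rho_j$. The regularizer is
$$|||X|||=\max_j\|x_j\|_{(j)}.$$
An operator with $m$ measurements has the form $\Phi(X)=\sum_j\Phi_jx_j$ with $\Phi_j\in\mathbb R^{m\times d}$. It is *column-wise* if $\Phi(X)=(A_1x_1,\dots,A_nx_n)$. Given $y=\Phi(X)$, one solves

*Problem* $MP_{y,\Phi}$: $\quad\inf|||Z|||\quad$ s.t. $\Phi(Z)=y$.

The optimal-recovery radius of $\Phi$ is
$$\operatorname{err}(\Phi)=\max\{\rho_j(h_j):\ H\in\ker\Phi,\ |||H|||\le1,\ 1\le j\le n\}.$$
If $|||X|||\le1$, every minimizer of $MP_{y,\Phi}$ has error at most $2\operatorname{err}(\Phi)$ in each column. No reconstruction method has worst-case error below $\operatorname{err}(\Phi)$, because $H$ and $-H$ give the same measurements.

For $r>0$, let $M_{\rm joint}(r)$ be the least number of measurements of an operator with $\operatorname{err}(\Phi)\le r$. Let $k_j(r)$ be the least codimension of a subspace of $\mathbb R^d$ on which $\rho_j\le r\|\cdot\|_{(j)}$. The least number of measurements for a column-wise operator is then
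$$M_{\rm sep}(r)=\sum_jk_j(r)\ \ge\ M_{\rm joint}(r).$$

### 2.2 Related Concepts

The (Gaussian) *type 2 constant* of a normed space is the least $T$ such that
$$\mathbb E\Big\|\sum_lg_lf_l\Big\|^2\le T^2\sum_l\|f_l\|^2$$
for all finite families $(f_l)$. The space has *cotype 2* if the reverse inequality holds with some positive constant in place of $T^2$. These properties are equivalent to their Rademacher versions [11, Ch. 9].

Throughout, $T\ge1$ is an upper bound for the type 2 constants of all the **dual** norms $\|\cdot\|^*_{(j)}$. Standard estimates allow the following values.

| Column norm | $T$ |
|---|---|
| any Euclidean norm | $1$ |
| $\lvert Dx\rvert_p$, with $D$ injective and $1<p\le2$ | $C/\sqrt{p-1}$ |
| $\lvert x\rvert_1$ on $\mathbb R^d$ | $C\sqrt{\log 2d}$ |

The *Gelfand width* of one column with norm $\|\cdot\|$ and error seminorm $\rho$ is
$$c_k(\|\cdot\|,\rho)=\inf_{\operatorname{codim}F\le k}\ \max\{\rho(v):v\in F,\ \|v\|\le1\}.$$
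The *Kolmogorov width* of a set $W$ in a normed space $\mathcal Z$ is
$$d_k(W,\mathcal Z)=\inf_{\dim L\le k}\ \sup_{w\in W}\operatorname{dist}(w,L).$$

### 2.3 Basic Facts

**FACT 2.1** (Pajor and Tomczak-Jaegermann [9]) There is an absolute constant $C_0\ge1$ with the following property. For any norm on $\mathbb R^d$, any $f_1,\dots,f_N\in\mathbb R^d$ and any real $t>0$, there is a subspace of codimension at most $t$ on which
$$\sum_l\langle f_l,v\rangle^2\le \frac{C_0^2}{t}\,\|v\|^2\ \mathbb E\Big(\Big\|\sum_lg_lf_l\Big\|^*\Big)^2 .$$
If the dual norm has type 2 constant at most $T$, the expectation is at most $T^2\sum_l(\|f_l\|^*)^2$.

**FACT 2.2** (Sudakov, see [11]) A bounded set $B\subset\mathbb R^m$ can be covered by at most $\exp(Cw^2/s^2)$ Euclidean balls of radius $s$, where $w=\mathbb E\sup_{f\in B}\langle f,g\rangle$.

**FACT 2.3** ([12]) Let $U$ be uniform on $SO(m)$, $m\ge3$, and let $f$ be 1-Lipschitz for the Frobenius norm. Then $P[f(U)\le\mathbb Ef(U)-s]\le\exp(-cms^2)$ for $s>0$.

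**FACT 2.4** (Pisier [10]) Let $\mathcal X$ be a Banach space whose dual does not have type 2. Then either $\mathcal X$ does not have cotype 2, or for every $d$ there is a linear map $D:\mathbb R^d\to\mathcal X$ with $|v|_1\le\|Dv\|\le2|v|_1$.

We also use the volumetric bound: a subset of the unit ball of a $k$-dimensional normed space contains an $s$-net with at most $(1+2/s)^k$ points.

## 3 Number of Measurements for Controlling the Worst Column

The first lemma provides a volumetric spanner [13]. The determinant argument is that of [14], and we include it because our set is infinite.

**Lemma 3.1** Every compact set $\mathcal U$ spanning $\mathbb R^m$ contains points $y_1,\dots,y_{2m}$, not necessarily distinct, such that
$$\langle y,w\rangle^2\le\sum_l\langle y_l,w\rangle^2\qquad(y\in\mathcal U,\ w\in\mathbb R^m).$$

*Proof* Choose the points to maximize the determinant of $S=\sum_ly_ly_l^{\top}$. For $y\in\mathcal U$, put $a=y^{\top}S^{-1}y$ and $a_l=y_l^{\top}S^{-1}y_l$. Replacing $y_l$ by $y$ multiplies the determinant by
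$$(1-a_l)(1+a)+(y_l^{\top}S^{-1}y)^2\le1.$$
Summing over $l$ gives $m(1+a)+a\le2m$, so $a\le1$. The Cauchy–Schwarz inequality finishes the proof. □

**Theorem 3.1** For every operator $\Phi$ with $m$ measurements there are subspaces $F_1,\dots,F_n\subset\mathbb R^d$ with
$$\sum_j\operatorname{codim}F_j\le6C_0Tm$$
such that each $v\in F_j$ is the $j$-th column of some $H\in\ker\Phi$ with $|||H|||=\|v\|_{(j)}$. Consequently, for all error seminorms and all $r>0$,
$$M_{\rm joint}(r)\le M_{\rm sep}(r)\le6C_0T\,M_{\rm joint}(r).\tag{3.1}$$

*Proof* The case $m=0$ is trivial. Fix $\eta>0$ and define norms on $\mathbb R^m$ by
$$q_j(y)=\sum_{i\ne j}\|\Phi_i^{\top}y\|^*_{(i)}+\eta|y|_2 .$$
Apply Lemma 3.1 to $\mathcal U=\bigcup_j\{q_j\le1\}$. For each $l$, choose an index $o(l)$ with $q_{o(l)}(y_l)\le1$. Put
$$b_j=\#\{l:o(l)=j\},\qquad t_j=\sum_{l:\,o(l)\ne j}\|\Phi_j^{\top}y_l\|^*_{(j)} .$$
Then $\sum_jb_j=2m$ and $\sum_jt_j\le\sum_lq_{o(l)}(y_l)\le2m$.

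Fix $j$ and write $f_l=\Phi_j^{\top}y_l$. Impose the equation $\langle f_l,v\rangle=0$ whenever $o(l)=j$ or $\|f_l\|^*_{(j)}>1/(C_0T)$. These are at most $b_j+C_0Tt_j$ equations. The squared dual norms of the remaining $f_l$ sum to at most $t_j/(C_0T)$. If $t_j>0$, apply FACT 2.1 to the remaining $f_l$ with $t=C_0Tt_j$. In either case we obtain a subspace $F_j$ of codimension at most $b_j+2C_0Tt_j$ on which
$$\sum_{l=1}^{2m}\langle y_l,\Phi_jv\rangle^2\le\|v\|_{(j)}^2 .$$
The codimensions sum to at most $(2+4C_0T)m\le 6C_0Tm$. By Lemma 3.1 and homogeneity, $\langle y,\Phi_jv\rangle\le\|v\|_{(j)}q_j(y)$ for all $y$ and all $v\in F_j$.

Let $\eta\to0$ along a sequence on which the subspaces converge. The limit subspaces satisfy the same codimension bound, and
$$\langle y,\Phi_jv\rangle\le\|v\|_{(j)}\sum_{i\ne j}\|\Phi_i^{\top}y\|^*_{(i)}\qquad(y\in\mathbb R^m,\ v\in F_j).$$
The right side is the support function of the compact convex set
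$$\Big\{-\sum_{i\ne j}\Phi_ih_i:\ \|h_i\|_{(i)}\le\|v\|_{(j)}\Big\}.$$
Hence $\Phi_jv$ lies in this set, which gives the required $H$.

It follows that $\rho_j\le\operatorname{err}(\Phi)\|\cdot\|_{(j)}$ on $F_j$, and (3.1) follows. □

*Remark* 3.1: The subspaces do not depend on the error seminorms. One column-wise operator is therefore at least as accurate as $\Phi$ for all error seminorms at once.

*Remark* 3.2: Let $\operatorname{rank}_r(B)$ be the least rank of a matrix within entrywise distance $r$ of $B$. For the norm $|\cdot|_1$ and the seminorm $|B\,\cdot|_\infty$, the Hahn–Banach theorem gives $k(r)=\operatorname{rank}_r(B)$. Now let $M=(M_{ij})$ be an $n\times n$ array of blocks with $d$ columns each. Suppose that in every block row, the largest absolute entries of the off-diagonal blocks sum to at most $r$. Applying Theorem 3.1 to $\ker M$ gives
$$\sum_i\operatorname{rank}_r(M_{ii})\le C\sqrt{\log 2d}\ \operatorname{rank}M.\tag{3.2}$$
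This is a block version of the nonsingularity of strictly diagonally dominant matrices.

## 4 More Properties: Errors on Most Columns Simultaneously

Theorem 3.1 leaves open the possibility that a much cheaper operator recovers nearly all columns of every signal, failing on a few that depend on the signal. In this section we rule that out.

### 4.1 A Certificate of Hardness for One Column

A column that needs many measurements has a distribution of hard signals that is small in every direction. The use of minimax below is in the spirit of Pietsch's domination theorem. The extra point is that the bound also covers the functionals dominated by $\rho$, about which nothing is assumed.

**Lemma 4.1** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ whose dual has type 2 constant at most $T$, and let $\rho$ be a seminorm. Let $k\ge1$, and suppose that every subspace of codimension less than $k$ meets
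$$\mathcal B=\{v:\|v\|\le1,\ \rho(v)=1\}.$$
Put $\kappa=k/(9C_0^2T^2)$. Then there is a finitely supported random vector $v\in\mathcal B$ such that $R=(\kappa\,\mathbb Evv^{\top})^{1/2}$ satisfies
$$\|Rz\|\le|z|_2,\qquad\rho(Rz)\le|z|_2\qquad(z\in\mathbb R^d).\tag{4.1}$$

*Proof* Let $\mathcal F$ be the compact set of all $f$ such that $|\langle f,\cdot\rangle|\le\|\cdot\|$ or $|\langle f,\cdot\rangle|\le\rho$. It suffices to find $v$ with
$$|Rf|_2^2=\kappa\,\mathbb E\langle f,v\rangle^2\le1\qquad(f\in\mathcal F).$$
Suppose that there is none. Apply the minimax theorem to the convex hulls of $\{vv^{\top}:v\in\mathcal B\}$ and $\{ff^{\top}:f\in\mathcal F\}$. It gives finitely many $f_l\in\mathcal F$ and weights $\lambda_l\ge0$ with $\sum_l\lambda_l=\kappa$ such that
$$|Qv|_2>1\quad(v\in\mathcal B),\qquad\text{where } Q=\Big(\sum_l\lambda_lf_lf_l^{\top}\Big)^{1/2}.\tag{4.2}$$

If $\rho(v)>\|v\|$, then $v/\rho(v)\in\mathcal B$, so $\rho(v)<|Qv|_2$. Thus every $f_l$ is dominated by $\|v\|+|Qv|_2$. By the Hahn–Banach theorem,
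$$f_l=a_l+Qb_l,\qquad\|a_l\|^*\le1,\quad|b_l|_2\le1.$$
The triangle inequality now gives
$$|Qv|_2\le\Big(\sum_l\lambda_l\langle a_l,v\rangle^2\Big)^{1/2}+\Big(\sum_l\lambda_l\langle b_l,Qv\rangle^2\Big)^{1/2}.$$
By FACT 2.1, the first term is at most $\|v\|/2$ on a subspace of codimension at most $4C_0^2T^2\kappa$. The matrix $\sum_l\lambda_lb_lb_l^{\top}$ has trace at most $\kappa$, so at most $4\kappa$ of its eigenvalues exceed $1/4$. Hence the second term is at most $|Qv|_2/2$ on a subspace of codimension at most $4\kappa$.

On the intersection of the two subspaces, $|Qv|_2\le\|v\|$. This intersection has codimension at most $8C_0^2T^2\kappa<k$, so it meets $\mathcal B$. That contradicts (4.2). □

### 4.2 Lower Bounds for Many Columns

We build a kernel element in steps, and stop using a column once it has absorbed too much correction. Malykhin and Ryutin [6] used a scheme of this kind for Euclidean columns with $\ell_\infty$ error, followed by a vector balancing argument. Lemma 4.1 makes the scheme available for general columns, and we choose the signs along the way.

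**Theorem 4.1** Let $\Phi$ have $m$ measurements, and let $r>0$ and $0<\varepsilon<1$. Put $C_1=144C_0^2$. There are a set $J\subset\{1,\dots,n\}$ with
$$\sum_{j\in J}k_j(r)\le C_1\varepsilon^{-3}T^2m\tag{4.3}$$
and a matrix $H\in\ker\Phi$ with $|||H|||\le1$ such that
$$\#\{j\notin J:\ \rho_j(h_j)\ge(1-\varepsilon)r\}\ge(1-\varepsilon)(n-|J|).\tag{4.4}$$

*Proof* Rescale so that $r=1$, and put $\delta^2=\varepsilon^3/16$. Let $J_0=\{j:k_j(1)=0\}$, and set $R_j=0$ for $j\in J_0$. For every other $j$, Lemma 4.1 applies with $k=k_j(1)$ and gives $\mathcal B_j$, $\kappa_j$, $v_j$ and $R_j$.

We maintain a set $D$ disjoint from $J_0$ and vectors $w_j,\zeta_j$. Here $w_j\in\mathcal B_j$ for $j\in D$, and $w_j=0$ otherwise. They will satisfy
$$\sum_j\Phi_j(w_j-R_j\zeta_j)=0,\qquad\sum_j|\zeta_j|_2^2\le\delta^2|D|,\qquad\max_j|\zeta_j|_2\le\varepsilon/2.\tag{4.5}$$
Initially $D$ is empty and all the vectors are zero. The *active* columns are
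$$A=\{j\notin J_0\cup D:\ |\zeta_j|_2\le\varepsilon/4\}.$$

Suppose that $\sum_{j\in A}\kappa_j>m/\delta^2$. Put $S=\sum_{i\in A}\Phi_iR_i^2\Phi_i^{\top}$. Then
$$\sum_{j\in A}\kappa_j\,\mathbb E\langle\Phi_jv_j,S^+\Phi_jv_j\rangle=\operatorname{tr}(S^+S)\le m.$$
So some $j\in A$ and some value $v$ in the support of $v_j$ satisfy $\langle\Phi_jv,S^+\Phi_jv\rangle\le\delta^2$. Since $v$ is in the range of $R_j$, the vector $\Phi_jv$ is in the range of $S$. For $i\in A$ put $z_i=R_i\Phi_i^{\top}S^+\Phi_jv$. Then
$$\sum_{i\in A}\Phi_iR_iz_i=\Phi_jv,\qquad\sum_{i\in A}|z_i|_2^2\le\delta^2 .$$
Changing the signs of $v$ and of all $z_i$ if necessary, we may assume that $\sum_{i\in A}\langle\zeta_i,z_i\rangle\le0$. Add $j$ to $D$, set $w_j=v$, and add $z_i$ to $\zeta_i$ for each $i\in A$. This preserves (4.5), the last condition because $\delta\le\varepsilon/4$.

After at most $n$ steps we have $\sum_{j\in A}\kappa_j\le m/\delta^2$. Then $J=J_0\cup A$ satisfies (4.3). Each column outside $J\cup D$ has $|\zeta_j|_2>\varepsilon/4$, so by (4.5) there are at most $\varepsilon|D|$ such columns. Therefore
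$$|D|\ge\frac{n-|J|}{1+\varepsilon}\ge(1-\varepsilon)(n-|J|).$$

Put $h_j=(w_j-R_j\zeta_j)/(1+\varepsilon/2)$. By (4.1) and (4.5), $H\in\ker\Phi$ and $|||H|||\le1$. For $j\in D$,
$$\rho_j(h_j)\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge1-\varepsilon.\qquad\square$$

**Theorem 4.2** Suppose that all columns have the same norm $\|\cdot\|$ and the same error seminorm $\rho$. Let $0<\varepsilon<1$ and
$$k=\lfloor C_1\varepsilon^{-4}T^2m/n\rfloor.\tag{4.6}$$
Then every operator $\Phi$ with $m$ measurements satisfies
$$\max\Big\{\frac1n\sum_j\rho(h_j):\ H\in\ker\Phi,\ |||H|||\le1\Big\}\ge(1-\varepsilon)^3c_k(\|\cdot\|,\rho).$$
The same lower bound holds for the worst-case mean column error of any reconstruction method on the unit ball.

*Proof* We may assume that $c_k(\|\cdot\|,\rho)>0$. Take $0<r<c_k(\|\cdot\|,\rho)$. Then $k_j(r)\ge k+1$ for all $j$, so (4.3) gives $|J|\le\varepsilon n$. By (4.4), the mean of $\rho(h_j)$ is at least $(1-\varepsilon)^3r$. Let $r$ increase to the width. For the last statement, consider the signals $H$ and $-H$. □

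**Theorem 4.3** Let $\mathcal Z$ be a finite-dimensional normed space with type 2 constant at most $T$, and let $W=-W\subset\mathcal Z$ be nonempty and bounded. For $1\le q\le\infty$, $0<\varepsilon<1$ and $k$ as in (4.6),
$$(1-\varepsilon)^3\,n^{1/q}\,d_k(W,\mathcal Z)\ \le\ d_m\big(W^n,\ell_q^n(\mathcal Z)\big)\ \le\ n^{1/q}\,d_{\lfloor m/n\rfloor}(W,\mathcal Z).$$

*Proof* Products of subspaces give the upper bound. By Hölder's inequality it suffices to prove the lower bound for $q=1$. Take the norm of $\mathcal Z^*$ as the column norm, and put $\rho(v)=\sup_{w\in W}\langle w,v\rangle$. For every subspace $L$, duality gives
$$\sup_{X\in W^n}\operatorname{dist}_{\ell_1^n(\mathcal Z)}(X,L)=\max\Big\{\sum_j\rho(h_j):\ H\perp L,\ |||H|||\le1\Big\}.$$
The case $n=1$ shows that $d_k(W,\mathcal Z)=c_k(\|\cdot\|,\rho)$. Now apply Theorem 4.2. □

*Remark* 4.1: When $\mathcal Z=\ell_2^d$, $W$ is the octahedron and $q=1$, this gives the lower bound $cn$ of [6] for $m\le cnd$. Their result covers the longer range $m\le nd/2$. Theorem 4.3 applies to every $W$, and for $\mathcal Z=\ell_p^d$ with $2\le p<\infty$ its constants do not depend on $d$ or $n$.

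## 5 Number of Measurements Saved by Joint Reconstruction

### 5.1 Case 1: Regularizers That Control Many Coordinates

The following lemma is a counting argument of the kind used for matrix rigidity [15].

**Lemma 5.1** There is an absolute constant $0<\beta\le1$ with the following property. Let $m\ge4$ be even, let $\|\cdot\|$ be a norm on $\mathbb R^m$ with $\mathbb E\|g\|\le2\sqrt m$, and let $U$ be uniform on $SO(m)$. With probability at least $1-e^{-cm^2}$, there is no subspace of codimension at most $m/4$ on which $|Uv|_\infty\le\beta\|v\|$.

*Proof* Write $\Pi_L$ for the orthogonal projection onto $L$. For a fixed matrix $M$, the function
$$f_M(U)=\min_{\operatorname{codim}L\le m/4}|(U-M)\Pi_L|_F$$
is 1-Lipschitz. Minimizing subspaces for $U$ and $-U$ intersect in a subspace $G$ of dimension at least $m/2$, so
$$f_M(U)+f_M(-U)\ge|2U\Pi_G|_F\ge2\sqrt{m/2}.$$
Since $m$ is even, $-U$ is also uniform on $SO(m)$. Thus $\mathbb Ef_M(U)\ge\sqrt{m/2}$, and FACT 2.3 gives
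$$P[f_M(U)\le\sqrt m/4]\le e^{-cm^2}.\tag{5.1}$$

By FACT 2.2, the set $\{f:\|f\|^*\le\beta\}$ is covered by at most $e^{C\beta^2m}$ Euclidean balls of radius $1/4$. There are at most $e^{C\beta^2m^2}$ matrices $M$ whose rows are centers of these balls.

Suppose that $|Uv|_\infty\le\beta\|v\|$ on a subspace $L$ of codimension at most $m/4$. By the Hahn–Banach theorem, each row of $U$ agrees on $L$ with a functional of dual norm at most $\beta$. Hence $f_M(U)\le\sqrt m/4$ for one of the matrices $M$. For small $\beta$, a union bound in (5.1) finishes the proof. □

**Lemma 5.2** Let $n\ge2$ and $\Lambda\ge1$, and let $m$ be even and sufficiently large in terms of $n$. Let $N$ be a norm on $\mathbb R^m$ with
$$N\ge|\cdot|_\infty,\qquad\mathbb EN(g)^2\le m/(n\Lambda^2).$$
Then there are $U_1,\dots,U_n\in SO(m)$ such that
$$\|v\|_{(j)}^2=|v|_2^2+\Lambda^2\sum_{i\ne j}N(U_iv)^2,\qquad\rho_j(v)=\beta^{-1}|U_jv|_\infty\tag{5.2}$$
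have the following properties.

(1) $k_j(1)>m/4$ for every $j$.

(2) For $\Phi(X)=x_1+\dots+x_n$, every $H\in\ker\Phi$ with $|||H|||\le1$ satisfies
$$\max_j\rho_j(h_j)\le\frac{n}{\beta\Lambda},\qquad\frac1n\sum_j\rho_j(h_j)\le\frac{\sqrt n}{\beta\Lambda}.$$

(3) If $N=|\cdot|_\infty$, the dual norms have type 2 constant at most $2\Lambda$.

*Proof* Take the $U_j$ independent and uniform. The norm $\|\cdot\|_{(j)}$ does not depend on $U_j$, and $\mathbb E_g\|g\|_{(j)}^2\le2m$. By Lemma 5.1, (1) holds with probability tending to 1 as $m\to\infty$. By concentration on the sphere, so does the event that any two rows from different matrices have inner product at most $1/n$ in absolute value. Fix matrices with both properties.

For (2), we have $h_j=-\sum_{i\ne j}h_i$, so $\beta\rho_j(h_j)\le\sum_{i\ne j}|U_jh_i|_\infty$. For each $i$, (5.2) gives
$$\sum_{j\ne i}|U_jh_i|_\infty^2\le\Lambda^{-2}.$$
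The first bound follows term by term. The second follows by summing over $j$ and using the Cauchy–Schwarz inequality for each $i$.

For (3), choose one row from each $U_i$. Their Gram matrix has operator norm at most 2, so $\sum_i|U_iv|_\infty^2\le2|v|_2^2$. Hence $|v|_2\le\|v\|_{(j)}\le2\Lambda|v|_2$, which gives the type 2 bound. □

**Theorem 5.1** For every sufficiently large $T$, each of the following occurs for some $n$, $d$, some column norms whose duals have type 2 constant at most $T$, and some error seminorms.

(1) $M_{\rm sep}(1)\ge cT\,M_{\rm joint}(1)>0$.

(2) There is an operator with $m\ge1$ measurements for which every set $J$ that satisfies (4.4), with $r=1$, $\varepsilon=1/2$ and some $H\in\ker\Phi$ with $|||H|||\le1$, has $\sum_{j\in J}k_j(1)\ge cT^2m$.

*Proof* Use Lemma 5.2 with $N=|\cdot|_\infty$, $\Lambda=T/2$ and $m$ large. Its hypothesis holds because $\mathbb E|g|_\infty^2\le C\log 2m$.

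For (1), take $n=\lfloor\beta\Lambda\rfloor$. Then $1\le M_{\rm joint}(1)\le m$ and $M_{\rm sep}(1)>nm/4$.

For (2), take $n=\lfloor(\beta\Lambda/8)^2\rfloor$. The mean of $\rho_j(h_j)$ is at most $1/8$, while (4.4) makes it at least $(n-|J|)/(4n)$. So $|J|\ge n/2$ and $\sum_{j\in J}k_j(1)\ge nm/8$. □

### 5.2 Case 2: The Regularizer $|||\cdot|||_1$

The space $\ell_1$ has cotype 2, so the norms needed in Lemma 5.2 cannot be built from it. We use a different mechanism. Each column is given two finite sets of vectors in the same space $\mathbb R^m$, and the logarithms of their sizes grow geometrically with the column index. The interference between two columns is then controlled by the smaller sets, while the difficulty of a column is controlled by its own sets. The layering resembles superposition coding [17]. The next lemma is related to the counting bounds for approximate inner products in [16].

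**Lemma 5.3** Put $\alpha=10^{-4}$. Let $m$ exceed a suitable absolute constant, and let $\sqrt{\log m}\le t\le m^{1/4}$. Let $P\subset\{|x|_2\le2\sqrt m\}$ be a closed symmetric convex subset of $\mathbb R^m$ with $\gamma(P)\ge3/4$. Then there are finite sets $U\subset2P$ and $V\subset P$ with $|U|+|V|\le e^{13t^2}$ such that every matrix of rank at most $m/2$ differs from $(\langle u,v\rangle)_{u\in U,v\in V}$ by more than $\alpha t\sqrt m/2$ in some entry.

*Proof* We may assume that $t\ge8$.

*Step 1: choice of $U$.* Let $\Theta$ be the set of unit vectors $\theta$ with $t\theta\in P$. It is nonempty, since the ball of radius $t$ has Gaussian measure less than $3/4$. For $\theta\in\Theta$, symmetry and Chebyshev's inequality show that
$$A_\theta=\{x\in P:\ 0\le\langle x,\theta\rangle\le2\}$$
has measure at least $1/4$. Hence
$$\gamma(A_\theta+t\theta)\ge\tfrac14e^{-2t-t^2/2}\ge e^{-t^2}.$$
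Every $u\in A_\theta+t\theta$ lies in $2P$ and has $\langle u,\theta\rangle\ge t$.

Take an $m^{-1/2}$-net in $\Theta$ with at most $e^{m^2}$ points, and sample $N_0=\lceil e^{4t^2}\rceil$ independent Gaussian vectors. A given set $A_\theta+t\theta$ is missed with probability at most $\exp(-e^{3t^2})\le e^{-m^3}$. So some sample meets these sets for all $\theta$ in the net. Let $U$ consist of its points in $2P$, and regard $U$ also as the matrix with these rows. Since $|u|_2\le4\sqrt m$, we have $|U\theta|_\infty\ge t-4\ge t/2$ on all of $\Theta$.

If $v,v'\in P$ and $|v-v'|_2\ge2t$, then the direction of $v-v'$ belongs to $\Theta$, because $(v-v')/2\in P$. Therefore
$$|v-v'|_2\le\max\Big\{2t,\ \frac2t|U(v-v')|_\infty\Big\}\qquad(v,v'\in P).\tag{5.3}$$

*Step 2: a fixed subspace approximates few vectors.* Put $s=t\sqrt m$ and $P'=\{v\in P:|Uv|_\infty\le16s\}$. The Gaussian tail bound gives
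$$\gamma(P')\ge3/4-2N_0e^{-8t^2}\ge1/2.$$
For a subspace $L\subset\mathbb R^{|U|}$ of dimension at most $m/2$, let
$$P_L=\{v\in P':\ \operatorname{dist}_\infty(Uv,L)\le\alpha s\}.$$
The $\ell_\infty$-ball of radius $17s$ in $L$ has an $\alpha s$-net with at most $(35/\alpha)^{m/2}$ points. So $P_L$ splits into that many cells, within each of which $|U(v-v')|_\infty\le4\alpha s$. By (5.3), each cell has Euclidean diameter at most $8\alpha\sqrt m$ when $m$ is large.

Bounding the Gaussian density by its maximum shows that a ball of radius $a\sqrt m$ has measure at most $(ea^2)^{m/2}$. Hence
$$\gamma(P_L)\le(35/\alpha)^{m/2}(64e\alpha^2)^{m/2}=(2240e\alpha)^{m/2}\le1/4.\tag{5.4}$$

*Step 3: choice of $V$.* Put $\eta=\alpha/(34\sqrt{N_0})$. The orthogonal projections of rank at most $m/2$ on $\mathbb R^{|U|}$ contain an $\eta$-net, for the operator norm, with at most $(1+2/\eta)^{N_0^2}$ elements. Sample $N_0^3$ independent points from $\gamma$ conditioned on $P'$. By (5.4), they all lie in a given $P_L$ with probability at most $2^{-N_0^3}$. By a union bound, some sample $V$ is contained in none of the sets $P_{L'}$ that come from the net.

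Suppose that a matrix of rank at most $m/2$, with column space $L$, approximates every entry within $\alpha s/2$. Choose $L'$ from the net with $\|\Pi_L-\Pi_{L'}\|\le\eta$. Each column $w$ of the approximating matrix has $|w|_2\le17s\sqrt{N_0}$, so $|w-\Pi_{L'}w|_\infty\le\alpha s/2$. This gives $V\subset P_{L'}$, a contradiction. Finally, $N_0+N_0^3\le e^{13t^2}$. □

**Theorem 5.2** Let $d$ exceed a suitable absolute constant, let $0<\varepsilon<1$, and let
$$1\le n\le c\,\frac{\log\log d}{\log(2/\varepsilon)},\qquad m=\big\lfloor((\log d)/13)^2\big\rfloor .$$
For the regularizer $|||X|||_1=\max_j|x_j|_1$ on $\mathbb R^{d\times n}$, there are error seminorms $\rho_1,\dots,\rho_n$ such that
$$M_{\rm joint}(\varepsilon)\le m,\qquad k_j(1)>m/2\quad\text{for every }j.$$

*Proof* Put $b=(384/(\alpha\varepsilon))^2$ and $t_j=b^j\sqrt{\log m}$. If $c$ is small, then $b^n\le m^{1/5}$, so $t_n\le m^{1/4}$.

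We construct sets $U_j,V_j$ inductively. Let $P_j$ be the set of all $x\in\mathbb R^m$ with $|x|_2\le2\sqrt m$ and
$$|\langle x,w\rangle|\le24t_i\sqrt m\qquad(i<j,\ w\in U_i\cup V_i).$$
Each such $w$ has length at most $4\sqrt m$, so
$$\gamma(P_j)\ge1-e^{-m/2}-\sum_{i<j}2e^{13t_i^2}e^{-18t_i^2}\ge3/4.$$
Let $U_j\subset2P_j$ and $V_j\subset P_j$ be given by Lemma 5.3 with $t=t_j$. By construction,
$$|\langle u,v\rangle|\le48\min(t_i,t_j)\sqrt m\qquad(i\ne j,\ u\in U_j,\ v\in V_i).\tag{5.5}$$

Put $a_j=(t_j\sqrt m)^{-1/2}$. Let $\Psi_j$ have rows $a_ju$ for $u\in U_j$. Let $\Phi_j$ have columns $a_jv$ for $v\in V_j$, padded with zero columns to size $m\times d$. This is possible because $|V_j|\le e^{13\sqrt m}\le d$. Define
$$\Phi(X)=\sum_j\Phi_jx_j,\qquad\rho_j(x)=\frac2\alpha|\Psi_j\Phi_jx|_\infty .$$
By (5.5), for $i\ne j$ all entries of $\Psi_j\Phi_i$ are at most $48b^{-|i-j|/2}$ in absolute value. If $\Phi(H)=0$ and $|||H|||_1\le1$, then
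$$\rho_j(h_j)\le\frac2\alpha\sum_{i\ne j}|\Psi_j\Phi_ih_i|_\infty\le\frac2\alpha\cdot\frac{96}{\sqrt b-1}\le\varepsilon .$$
Thus $M_{\rm joint}(\varepsilon)\le m$.

Suppose that $\rho_j\le|\cdot|_1$ on a subspace of codimension at most $m/2$. By the Hahn–Banach theorem, $\Psi_j\Phi_j$ agrees on it with a matrix whose entries are at most $\alpha/2$ in absolute value. The difference has rank at most $m/2$. After multiplying by $t_j\sqrt m$ and deleting the padding, we contradict Lemma 5.3. □

*Remark* 5.1: Theorems 3.1 and 5.2 show that, for the regularizer of [1] and large $d$, the supremum of $M_{\rm sep}(r)/M_{\rm joint}(r)$ over $n$, $r$ and the error seminorms lies between $c\log\log d$ and $C\sqrt{\log d}$. The block matrix $(\Psi_i\Phi_j)$ also shows that the factor in (3.2) cannot be replaced by a constant.

## 6 Necessary and Sufficient Condition for Optimality of Column-wise Measurement

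Let $\mathcal X$ be a nonzero Banach space. We say that a norm on $\mathbb R^d$ is *built from* $\mathcal X$ if it has the form
$$\|v\|=\Big(\sum_a\|D_av\|_{\mathcal X}^2\Big)^{1/2}$$
for finitely many linear maps $D_a:\mathbb R^d\to\mathcal X$.

**Theorem 6.1** The following are equivalent. In (2) and (3), one constant $K$ must work for all $n$, $d$ and $r>0$, all choices of $n$ column norms built from $\mathcal X$, and all choices of $n$ error seminorms.

(1) The dual space $\mathcal X^*$ has type 2.

(2) There is $K\ge1$ such that $M_{\rm sep}(r)\le K\,M_{\rm joint}(r)$.

(3) There is $K\ge1$ such that $M_{\rm sep}(Kr)\le K\,M_{\rm joint}(r)$.

*Proof* The dual of a norm built from $\mathcal X$ is a quotient norm of a finite $\ell_2$-sum of copies of $\mathcal X^*$. Neither $\ell_2$-sums nor quotients increase the type 2 constant. So (1) implies (2) by Theorem 3.1. Clearly (2) implies (3).

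Suppose that (1) fails, and fix $K\ge1$. FACT 2.4 leaves two cases.

*Case 1: $\mathcal X$ does not have cotype 2.* Choose an integer $n\ge4K$, and put $\Lambda=Kn/\beta$. There are nonzero vectors $y_l\in\mathcal X$ with
$$\mathbb E\Big\|\sum_lg_ly_l\Big\|^2<\frac1{n\Lambda^2}\sum_l\|y_l\|^2 .$$
After a small perturbation and a common rescaling, the numbers $\|y_l\|^2$ are even integers whose sum $m$ is as large as we wish. List each vector $y_l/\|y_l\|$ exactly $\|y_l\|^2$ times. This gives unit vectors $e_1,\dots,e_m$ such that $\sum_ag_ae_a$ has the same distribution as $\sum_lg_ly_l$. Define
$$N(v)^2=2^{-m}\sum_{\sigma\in\{\pm1\}^m}\Big\|\sum_a\sigma_av_ae_a\Big\|^2 .$$
Jensen's inequality gives $N\ge|\cdot|_\infty$, and symmetry gives $\mathbb EN(g)^2\le m/(n\Lambda^2)$. The norms (5.2) are built from $\mathcal X$, since $|v|_2^2=\sum_a\|v_ae_1\|^2$. By Lemma 5.2,
$$M_{\rm joint}(1/K)\le m,\qquad M_{\rm sep}(1)>nm/4\ge Km.$$
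So (3) fails for this $K$.

*Case 2: for every $d$, some norm built from $\mathcal X$ satisfies $|v|_1\le\|v\|\le2|v|_1$ on $\mathbb R^d$.* Apply Theorem 5.2 with $\varepsilon=1/(2K)$, an integer $n\ge2K$ and $d$ large. Then replace $|\cdot|_1$ by this norm in every column. The unit ball shrinks, so $M_{\rm joint}(\varepsilon)\le m$ still holds. Also $\rho_j\le\frac12\|\cdot\|$ implies $\rho_j\le|\cdot|_1$. Hence
$$M_{\rm sep}(K\varepsilon)>nm/2\ge Km,$$
and (3) fails again. □

*Remark* 6.1: For column norms of the form $|Dx|_p$ with $D$ injective, statements (2) and (3) hold exactly when $1<p\le2$. Theorem 3.1 gives the positive part, and Theorem 5.2 gives the failure at $p=1$. For $2<p\le\infty$, apply Lemma 5.2 with $N=|\cdot|_p$, which is allowed because $\mathbb E|g|_p^2=o(m)$. Then replace $\|v\|_{(j)}$ by the smaller norm $\Lambda|(U_iv)_{i\ne j}|_p$. This does not decrease $k_j(1)$, and the bound $\operatorname{err}(\Phi)\le n/(\beta\Lambda)$ has the same proof.

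## 7 Conclusions and Future Works

For worst-case reconstruction from noise-free measurements, the benefit of mixing unrelated columns is controlled by the type 2 constant $T$ of the duals of the column norms. When the columns may differ, the largest possible saving for a given $T$ has order $T$ for the worst column, and order $T^2$ in the many-column sense of Theorem 4.1. Over all regularizers built from a given Banach space, the saving is bounded exactly when the dual space has type 2. The regularizer $|||\cdot|||_1$ supplies one of the two obstructions in this characterization.

Two questions about $|||\cdot|||_1$ remain open. The first is the exact order of its largest saving, between $\log\log d$ and $\sqrt{\log d}$. The second is whether the saving is still unbounded when all columns use the same error seminorm, since the proof of Theorem 5.2 depends on giving each column a different scale. Our proofs are also existence proofs, and we have not given an efficient way to compute the column-wise operator of Theorem 3.1.
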